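# The cost of displacement and the limits of state-space collapse for the shared queue with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a critically loaded multi-class M/M/1 queue whose $I$ classes share a buffer of $\sqrt n$ slots, under admission and preemptive scheduling control. For fixed $I$, Shifrin's triangular policy keeps essentially two classes in the buffer and exchanges them as the workload moves. We ask for how many classes this exchange can keep pace.

We let $I\to\infty$ with $n$. We assume equally spaced service rates, loads given by a positive continuous density, a smooth strongly convex $c\mu$ index with an interior minimum, and rejection charges proportional to work. We also assume that the Harrison–Taksar free boundary point lies strictly inside the range where the buffer is full.

Collapse onto the triangular curve, in discounted mean, is then compatible with asymptotic optimality if and only if $I=o(n^{1/6})$. For $I\gg\log n$, the optimal cost exceeds the Brownian value by an amount of exact order $\min(I,n^{1/6})/\sqrt n$. For $\log n\ll I\ll n^{1/6}$ we also find the constant. The order and the constant are attained by a policy that serves only the fastest or the slowest class present.

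## 1 Introduction

We consider a single server in heavy traffic, fed by $I$ classes of tasks that wait in one shared buffer. A decision maker admits or rejects each arrival and divides the server's effort among the classes, so as to minimize discounted holding and rejection costs. Rates are of order $n$ and the buffer has $\sqrt n$ slots. Class $i$ has mean service requirement $\theta_i=1/\mu_i$ and holding cost $h_i$.

For fixed $I$ this problem was solved asymptotically by Shifrin [12], building on Atar and Shifrin [3]. The scaled workload $w$ becomes a reflected Brownian motion, whose upper barrier is the free boundary point of Harrison and Taksar [7]. The queue lengths collapse onto a curve $\gamma(w)$ that runs along edges of the buffer simplex, so at most two classes are visible at the diffusion scale.

Unlike its counterpart for dedicated buffers, this *triangular* curve is not monotone. Once the buffer is full, more work can be stored only by displacing one class with a slower one. The entire content of the buffer is exchanged each time $\gamma$ traverses an edge.

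The displacing tasks must first arrive. We therefore ask: *for how many classes can the buffer follow the triangular curve, and what does the displacement cost?* A heuristic suggests the scale. An edge has workload length of order $1/I$, which a Brownian motion crosses in time $I^{-2}$. One class arrives at a rate of order $n/I$ and needs time $I/\sqrt n$ to fill the buffer. The two times agree when $I=n^{1/6}$, the cube root of the buffer size.

We prove that this is the threshold. Our model is Markovian, exactly critical and initially empty, with $I\to\infty$. The service rates are equally spaced and the loads come from a positive continuous density. The index $h_i\mu_i$ is a $C^2$, strongly convex function of $\mu_i$ with an interior minimum, and rejection is charged per unit of work. The free boundary point lies strictly between the workload at which the buffer fills and the maximal workload.

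Let $V^n$ be the optimal cost and $\bar V^n$ the Brownian value computed from the same $I$ classes. Under these assumptions we obtain the following.

1. If $I\gg\log n$, then $V^n-\bar V^n$ is of exact order $\min(I,n^{1/6})/\sqrt n$. If also $I\ll n^{1/6}$, it equals $(\Gamma+o(1))I/\sqrt n$, with $\Gamma$ explicit (Theorem 6.1).
2. Some asymptotically optimal (AO) sequence of controls exhibits state-space collapse onto $\gamma$, in discounted mean, if and only if $I\ll n^{1/6}$ (Theorem 6.2).
3. If $I\gg n^{1/6}$, no other choice of a few classes helps. Keeping a non-vanishing share of the full buffer in boundedly many classes costs at least order $\min(1,I/\sqrt n)$, against the optimal $n^{-1/3}$ (Theorem 6.3).

The upper bounds are attained by a threshold rule: serve the fastest class present if the occupancy is above a threshold, and the slowest otherwise. This rule drives down the $L^2$ (Cramér) distance between the distribution of work over the classes and a target distribution. The lower bounds hold for all admissible controls and use only the fact that a class cannot accumulate faster than it arrives.

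The analysis in [3, 12] allows renewal primitives, but keeps $I$ fixed and gives no rate. Extensions of [3] to moderate deviations and model uncertainty, again for fixed $I$, appear in [2, 5]. Logarithmic safety margins are used by Bell and Williams [4]. Logarithmic bounds on optimality gaps in fixed dimension were proved for other models by Meyn [9, 10] and by Ata and Gurvich [1]. A continuum of task sizes under a given discipline, with no buffer constraint, is treated in [6]. We know of no earlier estimate for the shared queue that is uniform in $I$.

Several of our tools are standard. We insert the diffusion value function into the prelimit dynamics as in [1], and we use perturbed test functions [8] and quadratic drift arguments [13]. The balance behind the cube root resembles the one explained by Rogers [11] for small transaction costs.

*Notation.* We write $\|\cdot\|$ for the $\ell^1$ norm, $e_i$ for the unit vectors, $x^\pm=\max(\pm x,0)$, and $a\ll b$ for $a/b\to0$. Inequalities between vectors are componentwise. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $I$. Estimates are asserted for large $n$ and hold along subsequences as well.

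Sections 2–4 introduce the model, the Brownian problem and the free boundary. Section 5 constructs and analyzes the policy. Section 6 states and proves the theorems, and Section 7 concludes.

## 2 Queueing and diffusion models

Let $B\to\infty$ through the integers, put $n=B^2$, and let $I=I(n)\to\infty$ at any rate. The following data are fixed:

- numbers $0<\mu_-<\mu_+$ and $\alpha,\bar r>0$;
- a continuous, strictly positive probability density $f$ on $[\mu_-,\mu_+]$;
- a positive function $H\in C^2[\mu_-,\mu_+]$ with $H''>0$, whose minimum is at an interior point $\mu^*$.

Set $\Delta=(\mu_+-\mu_-)/I$ and $\mu_k=\mu_-+k\Delta$ for $k\in\mathbb Z$. For $1\le i\le I$ let
$$
\theta_i=1/\mu_i,\qquad \rho_i=\int_{\mu_{i-1}}^{\mu_i}f,\qquad h_i=\theta_iH(\mu_i),\qquad r_i=\bar r\theta_i .
$$
Thus $\sum\rho_i=1$ and $c\Delta\le\rho_i\le C\Delta$. An example is $h_i=1+\theta_i^2$ with $\mu_-<1<\mu_+$.

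Class-$i$ tasks arrive as a Poisson process of rate $n\rho_i\mu_i$ and have exponential service times of rate $n\mu_i$, all independent. The buffer holds $B$ tasks and starts empty. Let $X_i$ be the number of class-$i$ tasks present, $N=\sum X_i$ and $\hat X=X/B$.

**Definition 2.1 (Admissible control).** An admissible control is a predictable process $(a,\beta)$ with the following properties.

- $a_i=\rho_i$ if a class-$i$ arrival would be admitted, and $a_i=0$ otherwise. When the buffer is full, $a=0$.
- The fractions of effort satisfy $\beta_i\ge0$ and $\sum\beta_i\le1$. When class $i$ is absent, $\beta_i=0$.

We use the coordinates $y_i=\theta_i\hat X_i$. The workload is $w=\sum y_i$, and the buffer constraint is $\mu\cdot y\le1$. Define the rejected load, the idleness and two variances by
$$
R=\sum(\rho_i-a_i),\qquad \iota=1-\sum\beta_i,\qquad v=\sum\theta_i(a_i+\beta_i),\qquad \sigma_I^2=2\sum\rho_i\theta_i .
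$$
Then $\sum(a_i-\beta_i)=\iota-R$ and $\sigma_I^2\to\sigma^2:=2\int f(x)x^{-1}dx$.

For a process $\xi$ write $\langle\xi\rangle=\mathbb E\int_0^\infty e^{-\alpha t}\xi(t)\,dt$. Holding cost accrues at rate $h\cdot\hat X$, and each class-$i$ rejection costs $r_i/B$. Hence the cost and the value are
$$
J^n=\Big\langle\sum_iH(\mu_i)y_i+\bar rBR\Big\rangle,\qquad V^n=\inf J^n .
$$

The controlled generator is
$$
\mathcal A\Phi(y)=n\sum_i\mu_i\Big\{a_i\big[\Phi(y+\theta_ie_i/B)-\Phi(y)\big]+\beta_i\big[\Phi(y-\theta_ie_i/B)-\Phi(y)\big]\Big\}.
$$
The state space is finite, so under every admissible control
$$
\langle\mathcal A\Phi\rangle=\alpha\langle\Phi\rangle-\Phi(0).\tag{2.1}
$$
Taylor's formula gives
$$
\mathcal A\Phi=B\sum_i(a_i-\beta_i)\partial_i\Phi+\frac12\sum_i\theta_i(a_i+\beta_i)\partial_i^2\Phi+O\big(B^{-1}\max_i\sup|\partial_i^3\Phi|\big).\tag{2.2}
$$
Let $[\Phi]$ denote the largest absolute change of $\Phi$ in one transition from the current state. Then
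$$
|\mathcal A(\Phi_1\Phi_2)-\Phi_1\mathcal A\Phi_2-\Phi_2\mathcal A\Phi_1|\le Cn[\Phi_1][\Phi_2].\tag{2.3}
$$

Call a function of $w\in[0,1/\mu_-]$ *regular* if it is a difference of two convex functions whose supremum norms and Lipschitz constants are bounded in $n$. A fixed smooth function is regular.

**Lemma 2.1.** *Suppose that $J^n\le C$, and let $\chi$ be regular.*

1. $\langle\iota+R\rangle\le C/B$.
2. *If $|\Phi|\le C$ and $[\Phi]\le C/B$, then $|\langle\chi(w)\mathcal A\Phi\rangle|\le C$.*
3. $\langle\chi(w)(v-\sigma_I^2)\rangle=O(1/B)$.
4. *If $U,U'$ are bounded and $U''$ is regular, then*
$$
\big\langle\tfrac12\sigma_I^2U''(w)-\alpha U(w)+BU'(w)(\iota-R)\big\rangle=-U(0)+O(1/B).\tag{2.4}
$$

*Proof.* The cost bounds $B\langle R\rangle$. Since $\mathcal Aw=B(\iota-R)$, part 1 follows from (2.1).

If $\varphi$ is convex and Lipschitz, then $\mathcal A\varphi(w)\ge-CB(\iota+R)$. By (2.1) and part 1, $\langle|\mathcal A\varphi|\rangle\le C$. Hence $\langle|\mathcal A\chi|\rangle\le C$, and part 2 follows by applying (2.1) and (2.3) to $\chi\Phi$.

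For part 3, apply part 2 to $\Phi=\theta\cdot y$, for which $\mathcal A\Phi=B(\sigma_I^2-v)+O(BR)$. Part 4 follows from (2.1), (2.2) and part 3. ∎

## 3 The Brownian control problem

In the reduced Brownian control problem of [3, 12], a driftless Brownian motion of variance $\sigma_I^2$ is kept in $[0,1/\mu_1]$ by two nondecreasing controls. Upward pushing is free and downward pushing costs $\bar r$ per unit. The discount rate is $\alpha$ and the running cost is
$$
\bar h_I(w)=\min\Big\{\sum H(\mu_i)y_i:\ y\ge0,\ \sum y_i=w,\ \mu\cdot y\le1\Big\}.
$$

### 3.1 Solution for $\bar h$

Let $H_I$ interpolate $H$ linearly between the points $\mu_0,\dots,\mu_I$. Let $m$ be an index minimizing $H(\mu_i)$, so that $\mu_m\to\mu^*$. Given $w$, define $u$ and $j$ by
$$
u=\mu_m\wedge(1/w),\qquad \mu_j\le u<\mu_{j+1}.
$$
Let $g(w)\ge0$ be the vector supported on $\{j,j+1\}$ with $\sum g_i=w$ and $\mu\cdot g=uw$.

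By Jensen's inequality $g(w)$ attains the minimum, and $\bar h_I(w)=wH_I(u)$. The triangular curve of [12] is $\gamma_i(w)=\mu_ig_i(w)$, and its order of accumulation is $m,m-1,\dots,1$.

On $[0,1/\mu_-]$ the functions $wH_I(u)$ are convex, have slopes in $[c,C]$, and converge uniformly to
$$
\bar h(w)=wH\big(\mu^*\wedge(1/w)\big).
$$
In the limit the buffer fills at the workload $\hat w=1/\mu^*$.

### 3.2 Distance from the minimizing curve

For $k\in\mathbb Z$ let
$$
P_k(y)=\sum_i(\mu_k-\mu_i)^+y_i,\qquad \bar P_k(y)=\sum_i(\mu_i-\mu_k)^+y_i .
$$
These satisfy
$$
P_k-\bar P_k=\mu_kw-\mu\cdot y,\qquad P_{k+1}-2P_k+P_{k-1}=\Delta\, y_k.\tag{3.1}
$$
Put $W_k=P_k(y)$ for $k\le j$, and $W_k=\bar P_k(y)$ for $k>j$. These numbers are nonnegative and vanish unless $1<k<I$. Let $d=uw-\mu\cdot y$. Since $P_k(g)=w(\mu_k-u)^+$,
$$
Q_k:=P_k(y)-P_k(g(w))=W_k+d\,1_{\{k>j\}}.\tag{3.2}
$$

The excess holding cost is $\mathcal E=\sum H(\mu_i)y_i-\bar h_I(w)\ge0$. Write $H_I$ as its affine piece on $[\mu_j,\mu_{j+1}]$ plus a sum of hinge functions. This gives
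$$
\mathcal E=\sum_{1<k<I}\kappa_kW_k-H_I'(u+)\,d,\qquad \frac{\kappa_k}{\rho_k}=\frac{H''(\mu_k)}{f(\mu_k)}+o(1),\tag{3.3}
$$
where $\kappa_k$ is the jump of $H_I'$ at $\mu_k$ and the $o(1)$ is uniform in $k$. If $w>1/\mu_m$, then $d=1-\mu\cdot y\ge0$ and $H_I'(u+)\le0$, so both terms of $\mathcal E$ are nonnegative.

We also use
$$
\mathcal F=\sum_k\rho_kQ_k+d^-,\qquad \mathcal G=\sum_k\rho_kW_k+|d|,
$$
$$
D=\|y-g(w)\|,\qquad Y_L=\sum_{k:\,|\mu_k-u|>L}y_k .
$$

**Lemma 3.1.**

1. *$\mathcal E\le C\mathcal G$ and $\Delta^2D\le C\mathcal G$. If $L\ge2\Delta$, then $Y_L\le D$ and $L^2Y_L\le C\mathcal G$.*
2. *Fix $\bar w<1/\mu_-$. If $w\le\bar w$, then $\mathcal F\ge\sum\rho_kW_k+c|d|$.*
3. *Fix a compact $K\subset(\hat w,1/\mu_-)$. If $w\in K$, then $\mathcal G\le C\mathcal E$.*

*Proof.* The bound on $\mathcal E$ follows from (3.3). By (3.1), $D\le4\Delta^{-1}\sum_{k=0}^{I+1}|Q_k|$, and (3.2) gives the bound on $D$. The classes counted in $Y_L$ lie outside the support of $g$, so $Y_L\le D$. The last assertion of part 1 follows from
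$$
\Delta\sum_kW_k=\frac12\sum_i(\mu_i-\mu_j)(\mu_i-\mu_{j+1})\,y_i .
$$

Next,
$$
\mathcal F=\sum_k\rho_kW_k+d^+\sum_{k>j}\rho_k+d^-\sum_{k\le j}\rho_k .
$$
For $w\le\bar w$ the point $u$ stays away from $\mu_\pm$, which proves part 2. On $K$ we have $-H_I'(u+)\ge c$, so part 3 follows from (3.3). ∎

## 4 The Harrison–Taksar free boundary problem

By [7] and [3, Proposition 2.2], the value function $V_I$ of the Brownian problem is the unique $C^2$ solution of
$$
\big[\tfrac12\sigma_I^2V_I''-\alpha V_I+\bar h_I\big]\wedge V_I'\wedge[\bar r-V_I']=0,\qquad V_I'(0)=0,\quad V_I'(1/\mu_1)=\bar r.\tag{4.1}
$$
We set $\bar V^n=V_I(0)$, and call a sequence of controls *AO* if $J^n-\bar V^n\to0$.

We need estimates uniform in $I$, so we record the solution, first for the limiting data $(\bar h,\sigma)$. Let $\zeta=\sqrt{2\alpha}/\sigma$ and
$$
\Lambda(x)=\frac{\zeta}{\alpha\cosh\zeta x}\int_0^x\sinh(\zeta t)\,\bar h'(t)\,dt .
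$$
Convexity of $\bar h$ gives
$$
\bar h'(x)-\alpha\Lambda(x)\ge\bar h'(x)/\cosh\zeta x\ge c.\tag{4.2}
$$
Since $\Lambda'=\zeta\tanh(\zeta x)(\bar h'/\alpha-\Lambda)$, the function $\Lambda$ is strictly increasing. **We assume throughout that**
$$
\Lambda(\hat w)<\bar r<\Lambda(1/\mu_-).\tag{4.3}
$$
Thus the free boundary point $\mathbf x^*$, defined by $\Lambda(\mathbf x^*)=\bar r$, lies in $(\hat w,1/\mu_-)$.

Define $V$ by $\alpha V(\mathbf x^*)=\bar h(\mathbf x^*)$, by $V'=\bar r$ beyond $\mathbf x^*$, and by
$$
V'(w)=\bar r\cosh\big(\zeta(\mathbf x^*-w)\big)-\frac\zeta\alpha\int_w^{\mathbf x^*}\sinh\big(\zeta(t-w)\big)\,\bar h'(t)\,dt,\qquad w\le\mathbf x^* .
$$
Then $V'(0)=0$, $V''(\mathbf x^*)=0$, and $V'''=\zeta^2(V'-\bar h'/\alpha)$ below $\mathbf x^*$.

On $(0,\mathbf x^*)$ the function $k=V''$ satisfies $k''\le\zeta^2k$ in the sense of distributions, with $k'(0)<0$ and $k(\mathbf x^*)=0$. By the maximum principle $k>0$ there, and hence $0<V'<\bar r$ there. Together with (4.2), this shows that $V$ solves the Bellman equation for the limiting data.

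The same formulas with $(\bar h_I,\sigma_I)$ give $V_I$ and its free boundary point $\mathbf x_I^*$. Since $\bar h_I'\to\bar h'$ boundedly and almost everywhere, $\mathbf x_I^*\to\mathbf x^*$, and $V_I\to V$ in $C^1$. The function $V_I'''$ has uniformly bounded size and variation, so $V_I''$ is regular. By (4.2), the first bracket in (4.1), which we denote by $S$, satisfies
$$
c(w-\mathbf x_I^*)^+\le S(w)\le C(w-\mathbf x_I^*)^+ .
$$

**Proposition 4.1.** *If $J^n\le C$, then*
$$
J^n-\bar V^n=\big\langle\mathcal E+S(w)+BV_I'(w)\iota+B(\bar r-V_I'(w))R\big\rangle+O(1/B),\tag{4.4}
$$
*and the four terms in the bracket are nonnegative. For every AO sequence and continuous $\chi$,*
$$
\langle\chi(w)\rangle\to\int_0^{\mathbf x^*}\chi\,\omega,\qquad \omega(w)=\frac{\zeta\cosh(\zeta(\mathbf x^*-w))}{\alpha\sinh(\zeta\mathbf x^*)}.\tag{4.5}
$$

*Proof.* To obtain (4.4), add (2.4) with $U=V_I$ to the definition of $J^n$.

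The maps $\chi\mapsto\langle\chi\rangle$, $B\langle\chi\iota\rangle$ and $B\langle\chi R\rangle$ are measures of bounded mass. Let $\nu,\nu^0,\nu^1$ be subsequential weak limits. For an AO sequence, (4.4) shows that they are carried by $[0,\mathbf x^*]$, $\{0\}$ and $[\mathbf x^*,1/\mu_-]$, respectively. By (2.4),
$$
\int\big(\tfrac12\sigma^2U''-\alpha U\big)d\nu+\int U'\,d(\nu^0-\nu^1)=-U(0).
$$
The choice $U=((w-\mathbf x^*)^+)^3$ shows that $\nu^1$ is carried by $\{\mathbf x^*\}$.

Now take $U=\cos(tw)$ with $t\in(\pi/\mathbf x^*)\mathbb Z$. We get $\int\cos(tw)\,d\nu=(\alpha+\sigma^2t^2/2)^{-1}$. These are the cosine coefficients of $\omega$, and they determine $\nu$. ∎

## 5 A nearly optimal policy

Let $\varepsilon=A(\log n)/B$, where the constant $A$ is chosen in Lemma 5.1. Define the threshold
$$
T(w)=(\mu_mw)\wedge(1-\varepsilon).
$$
The policy $\Pi^n$ has two parts.

**Rejection policy.** Reject an arrival if and only if $w\ge\mathbf x_I^*$ or the buffer is full.

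**Service policy.** If $N/B>T(w)$, give all effort to the fastest class present. Otherwise give all effort to the slowest class present.

Fix $\bar w\in(\mathbf x^*,1/\mu_-)$. Under $\Pi^n$ we have $w\le\mathbf x_I^*+C/B\le\bar w$.

**Lemma 5.1.** *If $A$ is a sufficiently large constant, then under $\Pi^n$ the cost is bounded and $J^n-\bar V^n=\langle\mathcal E\rangle+O(1/B)$.*

*Proof.* We have $\mathcal Aw^2=2Bw(\iota-R)+v$. Here $w\iota=0$, and $R>0$ only if $w\ge\mathbf x_I^*\wedge(1/\mu_+)$. So (2.1) gives $B\langle R\rangle\le C$, and the cost is bounded.

In (4.4) we have $S\le C/B$ and $V_I'\iota=0$, while $(\bar r-V_I')R=0$ unless $N=B$. It therefore suffices to show that $\langle1_{\{N=B\}}\rangle\le C/n$.

Fix $\nu_0\in(\mu_-,1/\bar w)$ and $\eta>0$ such that $\sum_k\rho_k(\nu_0-\mu_k)^+\ge2\eta$ for large $n$. Let $\nu_l=\nu_0+l\eta$, where $l$ runs from $0$ to the first index with $\nu_l\ge\mu_+$. Define
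$$
M_l=\sum_kX_k\,(1\wedge\nu_l\theta_k)\le N,\qquad B'=(1-\varepsilon)B .
$$

Suppose $N>B'$. The fastest class present, say $i$, is served, and $\mu_i\ge(1-\varepsilon)/\bar w\ge\nu_0$. Let $l^*$ be the least $l$ with $\nu_l\ge\mu_i$. For $l\ge l^*$ we have $M_l=N$. For $l\le l^*$,
$$
n^{-1}\mathcal AM_l\le\sum_k\rho_k(\mu_k\wedge\nu_l)-\mu_i\wedge\nu_l\le(\nu_l-2\eta)-(\nu_l-\eta)=-\eta .
$$
The jumps of $M_l$ have size at most one and total rate at most $2n\mu_+$. Hence, for a small fixed $\tau>0$, we have $\mathcal Ae^{\tau M_l}\le-cne^{\tau M_l}$ when $l\le l^*$. For every $l$ and in every state, $\mathcal Ae^{\tau M_l}\le Cne^{\tau M_l}$.

Put $\Phi=\sum_l\xi^le^{\tau(M_l-B')}$. If the constant $\xi>0$ is small, the contribution of $l^*$ to $\mathcal A\Phi$ dominates those of all larger $l$. Thus
$$
\mathcal A\Phi\le Cn-cn\,e^{\tau(N-B')} .
$$
This also holds when $N\le B'$, since then all the exponentials are at most one. By (2.1), $\langle e^{\tau(N-B')}\rangle\le C$. Since $B-B'=A\log n$, any fixed $A\ge1/\tau$ will do. ∎

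Write $I_*=I\wedge n^{1/6}$. For continuous $\varphi$ on $[\mu_-,\mu_+]$ let
$$
\mathcal J(\varphi)=\frac{\sigma^2}2\int_{\hat w}^{\mathbf x^*}\frac{\varphi(1/w)}{w^2}\,\omega(w)\,dw .
$$

**Proposition 5.1.** *Under $\Pi^n$ we have $B\langle\mathcal F\rangle\le C(I_*+\log n)$, and $\Pi^n$ is AO. If $\log n\ll I\ll n^{1/6}$, then $\limsup B\Delta\langle\mathcal F\rangle\le\mathcal J(1)$.*

*Proof.*

*Step 1: the target.* Let $s=\lfloor B^{-1/3}/\Delta\rfloor$ and $\ell=(2s+1)\Delta$. Then $s\Delta\le B^{-1/3}$ and $\ell\ge\Delta\vee B^{-1/3}$. For $w\le\bar w$ set
$$
g^0(w)=(1-\varepsilon)\,g\Big(\frac w{1-\varepsilon}\Big),\qquad \tilde g_k=\frac1{2s+1}\sum_{|l|\le s}g^0_{k+l}.
$$
For large $n$, the vector $\tilde g$ is supported in $\{2,\dots,I-1\}$. It has mass $w$, and $\mu\cdot\tilde g=T(w)$.

Let $F_k=\sum_{i\le k}y_i$, $G_k(w)=\sum_{i\le k}\tilde g_i(w)$ and $\tilde w=(1-\varepsilon)/\mu_m$. With a constant $C_1$ chosen below, define the bounded function
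$$
\Phi(y)=\frac\Delta2\sum_{k=1}^I\big(F_k-G_k(w)\big)^2-C_1(w-\tilde w)^+ .
$$

*Step 2: second-order terms.* Along each coordinate direction, $\Phi$ is continuous and piecewise quadratic. For $w<\tilde w$ we have $G_k'\in[0,1]$.

Suppose $\mu_p<(1-\varepsilon)/w<\mu_{p+1}$ with $p<m$. Then $g^0_p=(\mu_{p+1}w-1+\varepsilon)/\Delta$, so $\sum_{i\le k}g_i^0$ has derivative $1_{\{k\ge p\}}+(\mu_p/\Delta)1_{\{k=p\}}$. Averaging gives
$$
G_k'-\frac{\mu_p}\ell1_{\{|k-p|\le s\}}\in[0,1].
$$
Hence $\Delta\sum_k|G_k'|\le C$, and on each quadratic piece
$$
\partial_i^2\Phi=\Delta\sum_k\big(1_{\{k\ge i\}}-G_k'\big)^2\le C+\frac{1_{\{w>\tilde w\}}}{\ell w^2}.
$$

When $w$ increases through $(1-\varepsilon)/\mu_p$ with $p<m$, the vector $G'$ jumps by $(\mu_p/\ell)(e_{p-1-s}-e_{p+s})$. At that point $G_{p-1-s}=0$ and $G_{p+s}=w$. So $\partial_i\Phi$ jumps by
$$
-\frac{\Delta\mu_p}\ell\big(F_{p-1-s}+w-F_{p+s}\big)\le0 .
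$$
At $w=\tilde w$ the jump produced by the quadratic part is bounded. We choose $C_1$ so that the total jump there is nonpositive too.

Fix a smooth $\chi\ge0$ that equals $w^{-2}$ on a neighborhood of $[\hat w,1/\mu_-]$. All kinks of $\Phi$ are concave and $B\ell\ge1$. Therefore, with $\partial_i$ denoting right derivatives,
$$
\mathcal A\Phi\le B\sum_i(a_i-\beta_i)\partial_i\Phi+\frac{v\chi(w)}{2\ell}+C.\tag{5.1}
$$

*Step 3: the drift.* Let $\tilde Q_i=P_i(y)-P_i(\tilde g)$. Since $\Delta\sum_{k<i}F_k=P_i(y)$, the sum $\partial_i\Phi+\tilde Q_i$ is bounded and does not depend on $i$. Thus
$$
\sum_i(a_i-\beta_i)\partial_i\Phi\le\sum_i\beta_i\tilde Q_i-\sum_i\rho_i\tilde Q_i+C(\iota+R).
$$

If the slowest class present, $i$, is served, then $P_i(y)=0$ and so $\tilde Q_i\le0$. If the fastest is served, then $\bar P_i(y)=0$, and (3.1) gives $\tilde Q_i\le T(w)-\mu\cdot y$. As $T(w)\le uw$, the service policy ensures that
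$$
\sum_i\beta_i\tilde Q_i\le-(\mu\cdot y-T(w))^+\le-d^- .
$$

Next, $P_k(g^0)=(\mu_kw-T(w))^+\le P_k(g)+\varepsilon$. Also, $P_k(\tilde g)$ is the average of $P_{k+l}(g^0)$ over $|l|\le s$. It differs from $P_k(g^0)$ for at most $2s$ values of $k$, and by at most $ws\Delta$. Hence
$$
\sum_k\rho_k\tilde Q_k\ge\sum_k\rho_kQ_k-\varepsilon-C(s\Delta)^2 .
$$

Insert these bounds in (5.1), and use (2.1) and Lemma 2.1. We obtain
$$
B\langle\mathcal F\rangle\le\frac{\sigma_I^2\langle\chi(w)\rangle}{2\ell}+C\big(\log n+B(s\Delta)^2\big).\tag{5.2}
$$
Both $1/\ell$ and $B(s\Delta)^2$ are at most $CI_*$, because $s=0$ unless $\Delta\le B^{-1/3}$. This proves the first bound. Lemmas 3.1 and 5.1 then show that $\Pi^n$ is AO.

If $\log n\ll I\ll n^{1/6}$, then $s=0$ and $\ell=\Delta$. Multiply (5.2) by $\Delta$, apply (4.5), and let $\chi$ decrease to $w^{-2}1_{\{w\ge\hat w\}}$. ∎

**Remark 5.1.** The factor $I_*$ is caused by displacement. Suppose that, in place of (4.3), we have $\mathbf x^*<\hat w$. Take $\bar w<\hat w$ and $s=0$. Then $\tilde g=g$ and $\partial_i^2\Phi\le C$. The same proof gives $V^n-\bar V^n=O(n^{-1/2})$, however fast $I$ grows.

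## 6 State space collapse

The three theorems concern the model of Section 2, with $I\to\infty$, under assumption (4.3). Their constants depend only on the fixed data and on $A$.

**Theorem 6.1.** *For all large $n$,*
$$
c\,I_*\le\sqrt n\,(V^n-\bar V^n)\le\sqrt n\,\big(J^n(\Pi^n)-\bar V^n\big)\le C(I_*+\log n).
$$
*If $\log n\ll I\ll n^{1/6}$, both middle terms equal $(\Gamma+o(1))\,I$, where*
$$
\Gamma=\frac{\sigma^2}{2(\mu_+-\mu_-)}\int_{\hat w}^{\mathbf x^*}\frac{H''(1/w)}{w^2f(1/w)}\,\omega(w)\,dw .
$$

**Theorem 6.2.** *Every AO sequence satisfies, for all large $n$,*
$$
\big\langle\|\hat X-\gamma(w)\|\big\rangle\ge c\,\big(1\wedge I^3/\sqrt n\big).
$$
*Under $\Pi^n$ the left side is at most $CI^2(I+\log n)/\sqrt n$. Hence it tends to zero for some AO sequence if and only if $I\ll n^{1/6}$.*

**Theorem 6.3.** *Let $I\gg n^{1/6}$. If a sequence of controls satisfies $J^n-\bar V^n=o(1\wedge I/\sqrt n)$, then*
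$$
\big\langle1_{\{w>\hat w\}}\max_i\hat X_i\big\rangle\to0 .
$$

**Remark 6.1.** Collapse uniformly on compact time intervals implies collapse in discounted mean, so the negative part of Theorem 6.2 covers both notions. Theorem 6.3 applies to $\Pi^n$ and to optimal controls. If $I\ge c\sqrt n$, it applies to every AO sequence. By (4.5), the discounted time spent in $\{w>\hat w\}$ has a positive limit.

The proofs rest on two lemmas, one for each side of the threshold. In both, $K\subset(\hat w,\mathbf x^*)$ is a compact interval with nonempty interior, and $\chi\ge0$ is a nonzero smooth function supported in that interior. On $K$ we have $u=1/w$, $d\ge0$ and $Q_k\ge0$.

**Lemma 6.1.** *Consider an AO sequence, and let $\delta=1/(B\Delta^3)$.*

1. *If $\delta\le\delta_0$ for a constant $\delta_0$, then $\langle1_K(w)D\rangle\ge c\delta$, with $c$ depending on $\delta_0$ and $K$.*
2. *If $\delta\to0$ and $B\Delta\langle\mathcal E\rangle\le C$, then for every continuous $\varphi>0$,*
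$$
\liminf B\Delta\Big\langle1_{\{w>1/\mu_m\}}\sum_k\varphi(\mu_k)\rho_kW_k\Big\rangle\ge\mathcal J(\varphi).
$$

*Proof.*

*Step 1: a convex function.* Fix an integer $q\ge1$ and $\epsilon\in(0,1]$. Let $\mathsf M$ be the $2q\times2q$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Its inverse has nonnegative entries, and $\mathsf M\mathbf 1$ is the sum of the first and last unit vectors. If $e$ is the difference of two adjacent unit vectors, then $e\cdot\mathsf M^{-1}e=2q/(2q+1)$.

Define
$$
\Psi(z)=\max_{\phi\ge0}\big\{\phi\cdot z-\tfrac12\phi\cdot\mathsf M\phi\big\},\qquad z\in\mathbb R^{2q}.
$$
This function is convex, and the maximizer $\phi=\phi(z)$ is a subgradient. We have $\|\phi\|\le C\|z\|$ and $0\le\Psi\le C\|z\|^2$. Where $\mathsf M^{-1}z\ge0$, we have $\Psi=\frac12z\cdot\mathsf M^{-1}z$. Moreover,
$$
\psi\ge0\ \text{ and }\ \mathsf M\psi\ge z\quad\text{imply}\quad\phi(z)\le\psi.\tag{6.1}
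$$
Indeed, wherever $\phi_k>\psi_k$ we have $(\mathsf M\phi)_k=z_k\le(\mathsf M\psi)_k$, and the discrete maximum principle applies.

*Step 2: the test function.* Index $\mathbb R^{2q}$ by the window $\mathcal W=\{j-q+1,\dots,j+q\}$. For $w\in K$ put
$$
z=(g(w)-y)|_{\mathcal W}+\epsilon\delta\,\mathsf M\mathbf 1,\qquad\text{so that}\quad\|z\|\le D+2\epsilon\delta\le C .
$$
While $j$ is constant, $z$ is affine in $y$. Since $g'=(\mu_{j+1}e_j-\mu_je_{j+1})/\Delta$,
$$
\partial_iz=g'-e_i1_{\{i\in\mathcal W\}}=\frac{e_j-e_{j+1}}{w\Delta}+O(1).
$$
A transition therefore changes $z$ by at most $C/(B\Delta)=C\delta\Delta^2$.

Let $\vartheta$ be a smooth $1$-periodic function with values in $[0,1]$ and mean $\bar\vartheta>0$, vanishing near the integers. Set
$$
\Theta(w)=\chi(w)\,\vartheta\big((1/w-\mu_-)/\Delta\big),\qquad \Phi=\Theta(w)\Psi(z).
$$
Since $B\Delta\to\infty$, a transition with $\Theta\ne0$ at either end has both ends in $K$ and does not change $j$.

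Call the state *good* if $\mathsf M^{-1}z\ge\frac12\epsilon\delta\mathbf 1$, and *bad* otherwise. From a good state, every transition stays in the region where $\Psi$ is quadratic. At a bad state we use only convexity. Service contributes the term $B\sum_{k\in\mathcal W}\beta_k\phi_k$, which is nonnegative and may be dropped. Thus
$$
\mathcal A\Psi\ge-B\sum_{k\in\mathcal W}\rho_k\phi_k-\frac{CB}\Delta(\iota+R)+1_{\rm good}\,\frac v{w^2\Delta^2}\Big(\frac q{2q+1}-C\Delta\Big).
$$
We also have
$$
|\mathcal A\Theta|\le\frac C{\Delta^2}+\frac{CB}\Delta(\iota+R),\qquad n[\Theta][\Psi]\le\frac C{\Delta^2}\Big(\|z\|+\frac1{B\Delta}\Big).
$$
Apply (2.1) and (2.3) to the bounded function $\Phi$, multiply by $\Delta^2$, and use Lemma 2.1(1). This gives
$$
\frac q{2q+1}\Big\langle\frac{\Theta v}{w^2}\Big\rangle\le B\Delta^2\Big\langle\Theta\sum_{k\in\mathcal W}\rho_k\phi_k\Big\rangle+C_2\langle1_K1_{\rm bad}\rangle+C_3\langle1_K\|z\|\rangle+o(1).\tag{6.2}
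$$
Here $C_2$ depends on neither $q$ nor $\epsilon$, and $C_3$ does not depend on $\epsilon$.

To evaluate the left side, let $U''=(\Theta-\bar\vartheta\chi)/w^2$ with $U(0)=U'(0)=0$. Integration by parts gives $U,U'=O(\Delta)$, while $U'''=O(1/\Delta)$. By (2.1) and (2.2), $\langle vU''\rangle=O(\Delta+1/(B\Delta))\to0$. With Lemma 2.1(3) and (4.5), this yields
$$
\Big\langle\frac{\Theta v}{w^2}\Big\rangle\to\bar\vartheta\,\sigma^2\int\frac{\chi(w)\omega(w)}{w^2}\,dw>0.\tag{6.3}
$$

*Step 3: proof of part 1.* Take $q=1$. At a bad state $D\ge c\epsilon\delta$. Also $B\Delta^2\rho_k\le C/\delta$ and $\|\phi\|\le C(D+\epsilon\delta)$. So (6.2) and (6.3) give
$$
c\le\frac C{\epsilon\delta}\langle1_KD\rangle+C\epsilon+o(1),
$$
with $c,C$ independent of $\epsilon$. Choosing $\epsilon$ small proves part 1.

*Step 4: proof of part 2.* By Lemma 3.1, $\langle1_K\mathcal G\rangle\le C\delta\Delta^2$. Hence
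$$
\Big\langle1_K\sum_kW_k\Big\rangle\le C\delta\Delta,\qquad\langle1_Kd\rangle\le C\delta\Delta^2,\qquad\langle1_K\|z\|\rangle\le C\delta\to0.\tag{6.4}
$$
Pass to a subsequence that attains the limit inferior and along which
$$
b_q=\lim_n\frac{\langle1_K(W_{j-q}+W_{j+q+1})\rangle}{\delta\Delta}
$$
exists for every $q$. By (6.4) and Fatou's lemma, $\sum_qb_q<\infty$. Therefore $\liminf_qqb_q=0$.

Let $\psi=Q|_{\mathcal W}/\Delta+\epsilon\delta\mathbf 1\ge0$. By (3.1),
$$
\mathsf M\psi=z+\big(Q_{j-q}\,e_{j-q+1}+Q_{j+q+1}\,e_{j+q}\big)/\Delta .
$$
This identity has two consequences. First, $\phi\le\psi$ by (6.1). Second, each entry of $\mathsf M^{-1}z$ is at least $\epsilon\delta-(Q_{j-q}+Q_{j+q+1})/\Delta$. Markov's inequality, (3.2) and (6.4) then give
$$
\limsup\langle1_K1_{\rm bad}\rangle\le2b_q/\epsilon .
$$

Insert both facts in (6.2). The contribution of $d$ to $\psi$ is negligible by (6.4). We obtain
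$$
\frac{q\,\bar\vartheta\sigma^2}{2q+1}\int\frac{\chi\omega}{w^2}\,dw\le\liminf B\Delta\Big\langle\chi\sum_{k\in\mathcal W}\rho_kW_k\Big\rangle+C\Big(q\epsilon+\frac{b_q}\epsilon\Big),
$$
where $C$ depends on neither $q$ nor $\epsilon$.

Choose $\chi$ with $\chi(w)<\varphi(1/w)$ on $K$. Then $\chi(w)\le\varphi(\mu_k)$ for $k\in\mathcal W$ and large $n$. So the last limit inferior is at most the one in the statement.

Put $\epsilon=\eta/q$ with $\eta\in(0,1)$. Let $q\to\infty$ along a sequence with $qb_q\to0$, and then let $\eta\to0$. Finally let $\bar\vartheta\uparrow1$, and let $\chi$ increase to $\varphi(1/w)$ on $(\hat w,\mathbf x^*)$, enlarging $K$ as needed. ∎

**Lemma 6.2.** *Suppose that $J^n\le C$. For $p\in\{1,2\}$ and $2\Delta\le L\le1$,*
$$
\Big\langle\chi\sum_ky_k^p\Big\rangle\le C\Big(\langle\chi Y_L\rangle+BL^{4-p}\Delta^{p-1}+L+\frac1{BL}\Big),
$$
*where $C$ does not depend on $L$.*

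*Proof.* Fix a smooth $\psi_0\ge0$, supported in $[-2,2]$, with $\psi_0''=-1$ on $[-1,1]$. Put
$$
\psi(x)=L^2\psi_0(x/L),\qquad\Phi(y)=\sum_ky_k^p\,\psi(\mu_k-1/w).
$$
This function vanishes for $w<1/(\mu_++2)$, and $0\le\Phi\le CL^2$. Its derivatives satisfy
$$
\partial_i\Phi=py_i^{p-1}\psi(\mu_i-1/w)+w^{-2}\sum_ky_k^p\,\psi'(\mu_k-1/w),
$$
$$
\partial_i^2\Phi=w^{-4}\sum_ky_k^p\,\psi''(\mu_k-1/w)+O(L),\qquad\partial_i^3\Phi=O(1/L).
$$

The second term of $\partial_i\Phi$ is $O(L)$ and does not depend on $i$. The first is nonnegative, and its sum against $\rho$ is at most $CL^{4-p}\Delta^{p-1}$. Further, $\psi''(x)\le-1+C1_{\{|x|>L\}}$ and $(1-R)/\mu_+\le v\le C$. So on $K$, (2.2) gives
$$
\mathcal A\Phi\le-c\sum_ky_k^p+C\Big(Y_L+BL^{4-p}\Delta^{p-1}+LB(\iota+R)+R+L+\frac1{BL}\Big).
$$
Lemma 2.1(2), applied to $\Phi/L$, gives $\langle\chi\mathcal A\Phi\rangle\ge-CL$. The claim now follows from Lemma 2.1(1). ∎

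**Proof of Theorems 6.1 and 6.2.** We first show that every AO sequence satisfies, for large $n$,
$$
\langle D\rangle\ge c\,(1\wedge I^3/B),\qquad B\langle\mathcal E\rangle\ge c\,I_*.\tag{6.5}
$$
Its cost is eventually below $V(0)+1$, so the constants do not depend on the sequence.

Fix $K$ and $\chi$. By (4.5), $\langle\chi w\rangle\ge c_1>0$. Let $L=\epsilon_0B^{-1/3}$, where $\epsilon_0>0$ is so small that $C\epsilon_0^3\le c_1/2$ for the constant $C$ of Lemma 6.2. Split the sequence into two parts.

**(I)** $\Delta\le L/2$. Lemma 6.2 with $p=1$ gives $\langle\chi Y_L\rangle\ge c$. By Lemma 3.1, $\langle D\rangle\ge c$ and $B\langle\mathcal E\rangle\ge cBL^2\ge cB^{1/3}$.

**(II)** $\Delta>L/2$. Now $\delta\le8\epsilon_0^{-3}$, and Lemma 6.1(1) gives $\langle1_KD\rangle\ge c\delta\ge cI^3/B$. By Lemma 3.1, $B\langle\mathcal E\rangle\ge cB\Delta^2\delta\ge cI$.

This proves (6.5). Since $\|\hat X-\gamma(w)\|$ lies between $\mu_-D$ and $\mu_+D$, the lower bound of Theorem 6.2 follows.

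Under $\Pi^n$, Lemma 3.1 gives $\mathcal E+\Delta^2D\le C\mathcal F$. The upper bounds of both theorems therefore follow from Lemma 5.1 and Proposition 5.1.

Next choose controls with $J^n\le V^n+1/B$. They are AO, by the upper bound and (4.4). By (4.4) and (6.5),
$$
B(V^n-\bar V^n)\ge B\langle\mathcal E\rangle-C\ge cI_*-C.\tag{6.6}
$$
As $I_*\to\infty$, this gives the lower bound of Theorem 6.1.

It remains to identify the constant when $\log n\ll I\ll n^{1/6}$. Both these controls and $\Pi^n$ then satisfy $B\Delta\langle\mathcal E\rangle\le C$, so Lemma 6.1(2) applies to both. Put $\varphi=H''/f$. By (3.3), (6.6) and Lemma 6.1(2),
$$
\liminf B\Delta(V^n-\bar V^n)\ge\mathcal J(\varphi).
$$

For the reverse inequality, take a large constant $C_4>\max\varphi$. By (3.3) and Lemma 3.1(2), under $\Pi^n$,
$$
C_4\mathcal F-\mathcal E\ge(1-o(1))\sum_k\big(C_4-\varphi(\mu_k)\big)\rho_kW_k .
$$
Apply Lemma 6.1(2) to the right side and Proposition 5.1 to $\mathcal F$. This yields
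$$
\limsup B\Delta\langle\mathcal E\rangle\le C_4\mathcal J(1)-\mathcal J(C_4-\varphi)=\mathcal J(\varphi).
$$
By Lemma 5.1 the same bound holds for $B\Delta(J^n(\Pi^n)-\bar V^n)$. Since $\mathcal J(\varphi)/\Delta=\Gamma I$, the proof is complete. ∎

**Proof of Theorem 6.3.** The sequence is AO, and (4.4) gives $\langle\mathcal E\rangle=o(1\wedge I/B)$. Fix $\epsilon\in(0,1)$ and let $L^2=\epsilon(1\wedge I/B)$. Since $I\gg B^{1/3}$, we have $L/\Delta\to\infty$ and $BL\to\infty$.

By Lemma 3.1, $\langle\chi Y_L\rangle\le C\langle\mathcal E\rangle/L^2\to0$. Lemma 6.2 with $p=2$ then gives
$$
\limsup\Big\langle\chi\sum_ky_k^2\Big\rangle\le C(\epsilon+\sqrt\epsilon).
$$
Letting $\epsilon\to0$ and using the Cauchy–Schwarz inequality, we get $\langle\chi\max_i\hat X_i\rangle\to0$. By (4.5), $K$ and $\chi\le1$ can be chosen to make $\limsup\langle1_{\{w>\hat w\}}-\chi\rangle$ arbitrarily small. Since $\max_i\hat X_i\le1$, the theorem follows. ∎

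## 7 Conclusion

In the Markovian model considered here, a shared buffer of $B$ slots can follow the triangular curve under an AO control exactly when the number of classes is $o(B^{1/3})$. For $\log B\ll I\ll B^{1/3}$, displacement adds $(\Gamma+o(1))I/B$ to the Brownian value. For $I\gg B^{1/3}$ the added cost stays of order $B^{-2/3}$, and an optimal control spreads the full buffer over an unboundedly growing number of classes. One threshold rule achieves these rates.

We have not determined the constant when $I$ is of order $B^{1/3}$ or larger, nor the exact order of the gap when $I=o(\log B)$. General service distributions, and a free boundary point at the maximal workload, are not covered.
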